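# Privacy-preserving Convolution via Pruning: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much pruning can lower the cost of releasing a convolutional layer's activations with differential privacy. We work in the model of Huang, Su, Ravi, Song, Arora and Li, who left the convolutional case open. Consider $d$ pixels, $m$ ReLU filters of a fixed shape, and average pooling over $P$ pixels, and put $n=\epsilon P/\sqrt d$. If each Gaussian filter keeps its $k\ge3$ largest weights, the distance from the layer to the nearest private function is

$$\Theta\Big(\min\big\{1,\ m^{\frac{k-2}{2k-2}}/n,\ n^{-\frac12-\frac1k}\big\}\Big),$$

under both pure and approximate privacy. The upper bound holds for arbitrary sparse filters. The lower bound holds simultaneously for all masks that leave a constant fraction of the filters nonlinear with at least $k$ weights. Pruning can therefore gain a polynomial factor, but it can at best square the error, and it gains only a constant factor when $P\le\sqrt d/\epsilon$.

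## 1 Introduction

When a deep net is split across several sites, the activations they exchange can reveal the private input. Huang, Su, Ravi, Song, Arora and Li [HSR+20] asked whether pruning can help. They proposed to study the distance from a pruned layer to a differentially private function, and stated that this distance is small for a wide fully connected layer with Gaussian weights.

Their statement takes weights of standard deviation $\sigma_A=O(\epsilon\delta/m^2)$. A constant function is already within root-mean-square distance $\sigma_A$ of such a layer, pruned or not. So the statement does not isolate the effect of pruning. It also does not cover the convolutional networks of their experiments. Their open questions include the extension to convolution and the role of the width $m$.

In this work, we fix the scale of the activations and find the optimal distance for a convolutional layer with average pooling. There are three contributions.

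First, we construct a purely private mechanism whose error exponent improves as the filters lose weights. It applies to any filters, including trained ones.

Second, we prove a matching lower bound for Gaussian filters, with no logarithmic gap when $k\ge3$. It holds for all masks at once, so it covers every algorithm for choosing which weights to delete.

Third, we identify which kind of pruning helps. In a wide layer with large pooling windows, deleting one weight from every $3\times3$ filter gains a polynomial factor. Deleting 99% of the weights by one layer-wide threshold, the rule of [HSR+20], gains only a constant factor.

**Roadmap.** Section 2 sets up the model. Section 3 states the result and outlines the proof. Section 4 discusses earlier work, and Section 5 concludes. Appendix A collects probability tools. Appendix B proves the anti-concentration estimates behind the lower bound. Appendix C analyzes sensitivity. Appendix D proves the main theorems.

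## 2 Backgrounds

**Notations.** We write $\phi(t)=\max\{t,0\}$, and $\circ$ for the entrywise product. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_*$ is the sum of the singular values. Throughout, $q=k-1$. Positive constants $c,C$ may change from line to line. They may depend on the filter shape and on the fraction $\alpha$ below, but never on $d,m,P,\epsilon,\delta$.

### 2.1 Differential privacy

Images are indexed by the torus $\Omega=\mathbb Z_N^2$, where $N$ is a power of two and $d=N^2$ exceeds a constant. As in [HSR+20], inputs lie in
$$\mathcal X=\{x\in\mathbb R^\Omega_{\ge0}:\|x\|_2=1\},$$
and adjacency is measured in $\ell_1$.

**Definition 2.1.** A randomized function $h$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[h(x)\in E]\le e^\epsilon\Pr[h(x')\in E]+\delta$$
for all events $E$ and all $x,x'\in\mathcal X$ with $\|x-x'\|_1\le1$.

We assume $0<\epsilon\le1$ and $0\le\delta\le\epsilon/5$. This includes the budget $(0.5,0.1)$ used in [HSR+20]. The weights of the layer are public.

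### 2.2 Convolution and magnitude-based pruning

Fix a filter shape $F\subset\mathbb Z^2$ with $|F|=r$. Tile $\Omega$ by $R=d/P$ square pooling windows of $P$ pixels each. For $W\in\mathbb R^{m\times F}$, the output of filter $i$ on window $Q$ is

$$g_W(x)_{i,Q}=\frac{\sqrt d}{P}\sum_{p\in Q}\phi\Big(\sum_{f\in F}W_{i,f}\,x_{p+f}\Big).$$

The factor $\sqrt d$ compensates for the size of a typical pixel. The case $P=1$ is no pooling, and $P=d$ is global pooling.

A *pruning* of $A$ is any matrix obtained by zeroing entries of $A$. *Threshold pruning* zeroes the entries of magnitude at most $a$. *Top-$k$ pruning* keeps the $k$ largest magnitudes in each row.

A filter is *mixed* if it has both a positive and a negative weight. A filter that is not mixed acts linearly on $\mathcal X$, however many weights it has.

## 3 Main result

We take the closeness notion of [HSR+20] and optimize over the private function.

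**Definition 3.1.** Let $\mathrm{err}(W)$ be the infimum of those $\epsilon_{\rm ap}$ for which some $(\epsilon,\delta)$-differentially private $h$ satisfies
$$\Pr_h\Big[\tfrac1{\sqrt{mR}}\|h(x)-g_W(x)\|_2\le\epsilon_{\rm ap}\Big]\ge0.9\qquad\text{for all }x\in\mathcal X.$$

Define
$$n=\frac{\epsilon P}{\sqrt d},\qquad \mathcal E_k=\min\Big\{1,\ \frac{m^{\frac{k-2}{2k-2}}}{n},\ n^{-\frac12-\frac1k}\Big\}.$$
The rate $\mathcal E_k$ is nondecreasing in $k$, and $\mathcal E_2=\min\{1,1/n\}$.

**Theorem 3.2** (Informal version of Theorems D.1 and D.2).

1. *If every filter has at most $k$ nonzero weights, $k\ge3$, and $\|W\|_F^2=O(m)$, then $\mathrm{err}(W)=O(\mathcal E_k)$.*
2. *For standard Gaussian $A$, with probability $0.99$, every pruning $\widetilde A$ that leaves a constant fraction of the filters mixed with at least $k\ge2$ weights has $\mathrm{err}(\widetilde A)=\Omega(\mathcal E_k)$.*

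**Corollary 3.3.** *Let $A$ be standard Gaussian. Fix $3\le k\le r$ and $a\ge0$, and let $m$ exceed a constant. With probability $0.98$, top-$k$ pruning has error $\Theta(\mathcal E_k)$, while threshold pruning has error $\Theta(\mathcal E_r)$, the same order as the dense layer. Here constants may also depend on $a$.*

*Proof.* After top-$k$ pruning, each row is mixed with probability $1-2^{1-k}$. Under threshold pruning, each row is mixed and loses no weight with a fixed positive probability. Apply the law of large numbers to these events and to $\|A\|_F^2/m$, and then use Theorems D.1 and D.2. ∎

For example, take $3\times3$ filters, global pooling, constant $\epsilon$ and $m\ge\sqrt d$.

| Pruning | Optimal error |
|---|---|
| None, or any fixed threshold | $\Theta(d^{-11/36})$ |
| Top-4 | $\Theta(d^{-3/8})$ |
| Top-3 | $\Theta(d^{-5/12})$ |
| Top-2 | $d^{-1/2}$, up to logarithms |
| Any mask leaving $\Omega(m)$ mixed filters | $\Omega(d^{-1/2})$ |

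The gain does not come from shrinking the output. Part 2 with $n\le1$ shows that every constant function has error $\Omega(1)$ on these layers. Width does not help either: the error grows with $m$ until $m\approx n^{1-1/k}$, and is flat afterwards.

**Proof sketch.** Both bounds are decided at angular resolution $1/H$, where $H\approx\min\{m^{1/q},n^{1/k}\}$.

For the upper bound, we split the layer into dyadic scales. At scale $2^{-\ell}$, each window contributes about $2^{q\ell}$ directions of length $2^{-\ell/2}$. Neighboring images differ by $O(1)$ in the coefficients of each scale, while a whole image has coefficient mass only $O(2^{-\ell}\sqrt d)$. We add Laplace noise at coarse scales, add sparse noise and Gaussian noise at fine scales, and then denoise.

For the lower bound, we hide about $H^q$ bits in each window. A bit selects the even or the odd vertices of a small cube in $\mathbb R^k$, and these vertices are written into the image as patches. The two choices agree on every proper subset of coordinates. This keeps the image on the unit sphere and cancels all partial overlaps in the convolution. The pooled output is then an affine function of the bits, and we bound its singular values from below.

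## 4 Related work

**Pruning and privacy.** Later work on pruning and privacy concerns private training [AP23] or leakage in federated learning [CYLM23]. We know of no earlier tight bound for releasing pooled activations.

**Private query release.** The Gaussian mechanism gives error $O(\sqrt{m\log(1/\delta)}/n)$ here, for every $k$. For general statistical queries on $n$ records, Nikolov [Nik23] obtains the rate $n^{-1/2}$, up to a factor depending on the universe.

Two structured results are closest to ours. Donhauser et al. [DLS+23] show that Lipschitz queries on $s$ coordinates have optimal maximum error $n^{-1/s}$, up to logarithms. The idea that sparsity sets the exponent already appears there. Muthukrishnan and Nikolov [MN12] determine the error of halfspace counting under approximate privacy. Our width exponent $\frac12-\frac1{2q}$ equals theirs, because the gradient of a ReLU involves a halfspace indicator.

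These works protect one record. The $\ell_1$ adjacency also allows many patches to move slightly, as in earth mover's privacy [IRC24]. In addition, our patches overlap and are tied by a norm constraint.

**Borrowed techniques.** Appendix C adapts the multiscale construction used for zonoids by Matoušek [Mat96] and Siegel [Sie23]. Decompositions based on the packing lemma were used for privacy in [MN12]. Lemma A.5 is a lattice version of Zou's principle [Zou26] that sparse input noise and a curvature bound together give pure privacy. Denoising by least squares follows [NTZ13]. Lemma A.6 is a form of the known trace-norm lower bound; see [ENU20].

## 5 Conclusions

For a pooled convolutional layer, the exponent of the privacy cost is set by the number of weights per filter, and not by the overall sparsity percentage. The dense layer has error at least of order $n^{-1/2-1/r}$ once $m\ge n\ge1$, and no pruning that keeps a constant fraction of the filters nonlinear gets below order $1/n$. Noise is still required; pruning reduces how much.

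Some questions are left open. First, our constants depend on the filter shape, and we have not optimized them or run experiments. The results are asymptotic for a fixed shape. Second, a polylogarithmic gap remains at $k=2$. Third, our denoising step searches a large finite set, and we make no claim about its running time. Finally, we treat a single layer without bias, and we do not measure the effect of pruning on a downstream task.

## A Probability tools

The first four statements are standard.

**Lemma A.1** ([Hau95]). *Let $\mu$ be a probability measure and $0<t\le1$. A family of sets of VC dimension at most $q$, whose pairwise symmetric differences have $\mu$-measure at least $t$, has at most $(C/t)^q$ members.*

**Lemma A.2** (Maurey [Pis81]). *A point in the convex hull of vectors of norm at most $\tau$ is within $\tau/\sqrt t$ of an average of $t$ of them, repetitions allowed.*

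**Lemma A.3.** *For a standard Gaussian vector $\Gamma$ and unit vectors $u_1,\dots,u_J$, we have $\mathbb E\max_j\langle\Gamma,u_j\rangle^2\le C\log(2J)$.*

**Lemma A.4** ([CS09]). *If $w$ is standard Gaussian and $z,z'$ form the angle $\vartheta$, then*
$$\mathcal K(z,z'):=\mathbb E\,\phi(w\cdot z)\phi(w\cdot z')=\frac{z\cdot z'}2+\frac{\|z\|_2\|z'\|_2}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta).$$

The next lemma supplies the noise for fine scales.

**Lemma A.5** (after [Zou26]). *Let the columns $M_j$ of $M$ have norm at most $\tau$, and let $s\ge1$. Let the $\xi_j$ be independent with $\Pr[\xi_j=st]\propto e^{-s|t|}$ for $t\in\mathbb Z$, and let $\Gamma$ be an independent standard Gaussian vector. Then $\mathbb E\xi_j^2\le6s^2e^{-s}$, and the density $\mu$ of $M\xi+\tau\sqrt s\,\Gamma$ satisfies*
$$\mu(z+My)\le e^{1.5\|y\|_1}\mu(z)\qquad\text{for all }z,y.$$

*Proof.* The variance equals $2s^2e^{-s}/(1-e^{-s})^2$, which gives the first claim.

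Shifting $\xi_j$ by $\pm s$ shows that $\mu(z\pm sM_j)\le e^s\mu(z)$. The function $\log\mu(z)+\|z\|_2^2/(2s\tau^2)$ is convex, being the logarithm of a positive combination of exponentials of linear functions. Hence
$$\pm s\langle\nabla\log\mu(z),M_j\rangle\le\log\frac{\mu(z\pm sM_j)}{\mu(z)}+\frac{s^2\|M_j\|_2^2}{2s\tau^2}\le1.5s.$$
Integrate along the segment from $z$ to $z+My$. ∎

The last lemma turns indistinguishability into error.

**Lemma A.6.** *Let $M$ have $J$ columns. Let $Y_b$, for $b\in\{\pm1\}^J$, be random vectors with $\Pr[\|Y_b-Mb\|_2\le\tau]\ge0.9$. Suppose that $Y_b$ and $Y_{b'}$ have total variation distance at most $0.7$ whenever $b,b'$ differ in one bit. Then $\tau\ge\|M\|_*/\sqrt{10J}$.*

*Proof.* Choose a matrix of spectral norm at most 1 whose columns $u_j$ satisfy $\sum_j\langle u_j,M_j\rangle=\|M\|_*$. Put $e_b=Y_b-Mb$ when this vector has norm at most $\tau$, and $e_b=0$ otherwise.

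Let $b,b'$ differ in bit $j$. Under a maximal coupling, with probability at least $0.3-0.2$, the two outputs agree and both are accurate. In that event $e_b-e_{b'}=\pm2M_j$. Therefore
$$\mathbb E\langle u_j,e_b\rangle^2+\mathbb E\langle u_j,e_{b'}\rangle^2\ge0.2\langle u_j,M_j\rangle^2.$$
Averaging over $b$ and summing over $j$ gives
$$\tau^2\ge0.1\sum_j\langle u_j,M_j\rangle^2\ge\frac{\|M\|_*^2}{10J}.\qquad∎$$

## B Anti-concentration

Let $k\ge2$ and $0<\eta\le1$. For $w,v\in\mathbb R^k$, define the response of the filter $w$ to the parity of a small cube:
$$\psi(w,v)=\sum_{s\in\{0,1\}^k}(-1)^{|s|}\phi\big(w\cdot(v+\eta s)\big).$$

### B.1 Moments of the parity response

**Lemma B.1.** *Fix $\kappa\in(0,1/2]$. Let $v,v'$ be independent and uniform on $[\kappa,1]^k$. The following hold, with constants depending on $k$ and $\kappa$.*

1. *For every $w$, $|\psi(w,v)|\le C\eta\|w\|_2$ and $\mathbb E_v\psi(w,v)^2\le C\eta^3\|w\|_2^2$.*
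2. *If $w$ has no zero coordinate and $w^\perp$ meets $(\kappa,1)^k$, then $\eta^{-3}\,\mathbb E_v\psi(w,v)^2$ has a positive limit as $\eta\to0$.*
3. *For standard Gaussian $w$, put $\Sigma(v,v')=\mathbb E_w\psi(w,v)\psi(w,v')$. Then $\Sigma(v,v)\le C\eta^3$ and $\mathbb E\,\Sigma(v,v')^2\le C\eta^{6+q}$.*

*Proof.* **Part 1.** If $|w\cdot v|>\eta\|w\|_1$, the ReLU is linear on the cube, and the alternating sum vanishes because $k\ge2$. Otherwise each term is at most $2\eta\|w\|_1$. The second case has probability at most $4k\eta$, as one sees by conditioning on all coordinates of $v$ except the one where $|w|$ is largest.

**Part 2.** We have $\psi(w,v)=\eta\Psi(w\cdot v/\eta)$, where
$$\Psi(t)=\sum_s(-1)^{|s|}\phi(t+w\cdot s).$$
The function $\Psi$ is continuous and compactly supported. It is not identically zero: $w\cdot s$ has a unique maximizer, so just to the right of $t=-\max_sw\cdot s$ exactly one term is nonzero.

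The density $f$ of $w\cdot v$ is a convolution of at least two uniform densities, so it is continuous. The assumption puts $0$ in the interior of its support, so $f(0)>0$. Thus
$$\eta^{-3}\,\mathbb E_v\psi^2=\int\Psi(t)^2f(\eta t)\,dt\ \longrightarrow\ f(0)\int\Psi^2>0.$$

**Part 3.** For fixed $v$, the event $|w\cdot v|\le\eta\|w\|_1$ has probability at most $C\eta$ and is independent of $\|w\|_2$. So $\Sigma(v,v)\le C\eta^3$. By Cauchy–Schwarz, $|\Sigma(v,v')|\le C\eta^3$.

For $z,z'\in[\kappa,2]^k$, let
$$t(z,z')=\Big\|\frac z{\|z\|_2}-\frac{z'}{\|z'\|_2}\Big\|_2=2\sin(\vartheta/2)\le\sqrt2.$$
As a function of $t\in[0,\sqrt2]$, the quantity $\sin\vartheta-\vartheta\cos\vartheta$ is smooth and $O(t^3)$. Its $j$-th derivative is therefore $O(t^{3-j})$. Since $t(z,z')$ is the norm of a smooth map, its derivatives of order $j$ are $O(t^{1-j})$ where $t>0$. By Lemma A.4 and the chain rule, all derivatives of $\mathcal K$ of order $2k$ are $O(t^{3-2k})$.

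Now $\Sigma(v,v')$ is the mixed difference of $\mathcal K$, with step $\eta$, in all $2k$ variables. On the corresponding cube, $t$ varies by at most $C_1\eta$. If $t(v,v')\ge2C_1\eta$, the difference is the integral of the mixed derivative over that cube, and so is $O(\eta^{2k}t^{3-2k})$. Combining the two bounds,
$$|\Sigma(v,v')|\le C\eta^3\big(1+t(v,v')/\eta\big)^{3-2k}.$$
Finally, $\Pr[t(v,v')\le u]\le Cu^q$ and $4k-6>q$. Summing over dyadic ranges of $t/\eta$ gives $\mathbb E\Sigma^2\le C\eta^{6+q}$. ∎

### B.2 Singular values

**Lemma B.2.** *For $\beta,\zeta\in(0,1)$ there are $\eta_0,c\in(0,1)$, depending only on $k,\beta,\zeta$, with the following property. Let*
$$1\le H\le m^{1/q},\qquad \eta=\eta_0/H,\qquad J=\lceil H^q/\eta_0^2\rceil.$$
*Let $w_1,\dots,w_m\in\mathbb R^k$ be independent standard Gaussians. With probability at least $1-\zeta$, there are $v_1,\dots,v_J\in[0,1]^k$ such that, for every set $I$ of at least $\beta m$ indices of mixed vectors,*
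$$B_I=m^{-1/2}\big(\psi(w_i,v_j)\big)_{i\in I,\,j\le J}\quad\text{satisfies}\quad\|B_I\|_*\ge cJ\eta^{3/2}.$$

*Proof.* Put $\omega=\beta\zeta/12$. The hyperplane of a mixed vector meets $(0,1)^k$. So we can choose $\kappa$ such that, with probability at most $\omega$, a Gaussian $w$ is mixed and $w^\perp$ misses $(\kappa,1)^k$. Draw the $v_j$ independently and uniformly from $[\kappa,1]^k$.

First, we bound the second moment of the singular values from below. By Lemma B.1(2), there is $c_1>0$ such that, for all small enough $\eta$,
$$\Pr_w\big[w\text{ is mixed and }\mathbb E_v\psi^2<2c_1\eta^3\big]\le2\omega.$$
For every other mixed $w$, Chebyshev's inequality and Lemma B.1(1) give
$$\Pr_v\Big[\sum_j\psi(w,v_j)^2<c_1J\eta^3\Big]\le\frac{4\,\mathbb E_v\psi^4}{J(\mathbb E_v\psi^2)^2}\le\frac{C\|w\|_2^2}{c_1J\eta}.$$
Since $J\eta\ge1/\eta_0$, the mean of the right side is at most $\omega$ once $\eta_0$ is small.

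Call $i$ *light* if $w_i$ is mixed and $\sum_j\psi(w_i,v_j)^2<c_1J\eta^3$. Each index is light with probability at most $3\omega$. By Markov's inequality, with probability at least $1-\zeta/2$ there are at most $\beta m/2$ light indices. In that event, for every admissible $I$,
$$\|B_I\|_F^2\ge\beta c_1J\eta^3/2.$$

Second, we bound the fourth moment from above. Let $B$ be the matrix with all $m$ rows. Separating pairs of distinct rows from equal rows, Lemma B.1 gives
$$\mathbb E\|BB^\top\|_F^2\le C\big(J\eta^6+J^2\eta^{6+q}\big)+\frac Cm\big(J\eta^5+J^2\eta^6\big)\le CJ\eta^6.$$
The last step uses $J\eta^q\le C$, $J\eta\ge1$ and $J\le Cm$. So with probability at least $1-\zeta/2$, the fourth powers of the singular values of $B$ sum to at most $CJ\eta^6$. Deleting rows does not increase singular values, so the same holds for every $B_I$.

On both events, Hölder's inequality for the singular values $s_j$ of $B_I$ gives
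$$\sum_js_j\ge\frac{(\sum_js_j^2)^{3/2}}{(\sum_js_j^4)^{1/2}}\ge cJ\eta^{3/2}.\qquad∎$$

## C Sensitivity

It is convenient to rescale the layer:
$$G(x)_{i,Q}=\frac1{\sqrt m}\sum_{p\in Q}\phi\Big(\sum_fW_{i,f}x_{p+f}\Big).$$
Euclidean error $\tau$ for $G$ corresponds to error $\tau/\sqrt P$ in Definition 3.1. We will often use
$$\frac{R}{\epsilon^2P}=\frac1{n^2}.\tag{1}$$

**Lemma C.1** (Multiscale sensitivity). *Let $2\le k\le r$. Suppose each row of $W$ has at most $k$ nonzero entries and $\|W\|_F^2\le m$. There are finitely many matrices $M_0,M_1,\dots$ such that $M_\ell$ has at most $CR2^{q\ell}$ columns, each of norm at most $C2^{-\ell/2}$, and the sets $K_\ell=\{M_\ell y:\|y\|_1\le1\}$ satisfy, for all $x,x'$,*
$$G(x)-G(x')\in\|x-x'\|_1\sum_\ell K_\ell,\qquad G(x)\in\|x\|_1\sum_\ell2^{-\ell}K_\ell.\tag{2}$$

*Proof.* **Reduction to one patch.** Assign to each row a $k$-subset of $F$ containing its support. Fix such a subset $S$. Let $w_i\in\mathbb R^S$ be row $i$ if it is assigned to $S$, and zero otherwise. Let $W_S$ have rows $w_i/\sqrt m$, and put $\Phi_S(z)=\phi(W_Sz)$.

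Block $Q$ of $G(x)$ equals $\sum_S\sum_{p\in Q}\Phi_S(x|_{p+S})$, and $\sum_p\|x|_{p+S}\|_1=k\|x\|_1$. So it suffices to prove (2) for $\Phi_S$, up to a constant factor, with $C2^{q\ell}$ columns. We then copy the columns into each of the $R$ blocks, collect them over all $S$, and multiply them by a constant.

**Nets.** Let $\nu$ be the standard Gaussian measure on $\mathbb R^S$ plus an atom of mass $\|w_i\|_2^2/m$ at each $w_i$. Its total mass lies in $[1,2]$. For unit vectors $u,u'$, define
$$\rho(u,u')=\nu\big(\{w:w\cdot u>0\}\,\triangle\,\{w:w\cdot u'>0\}\big).$$
The Gaussian part is the angle divided by $\pi$, so $\|u-u'\|_2\le\pi\rho(u,u')$.

On each of the $2k$ hemispheres $\{\pm u_f>0\}$, these halfspaces have the form $\{w:\pm w_f+\sum_{e\ne f}t_ew_e>0\}$ with $t\in\mathbb R^q$. This family has VC dimension at most $q$, because $q+1$ affine functions on $\mathbb R^q$ cannot realize all sign patterns. By Lemma A.1, the sphere has a $2^{-\ell}$-net $\mathcal P_\ell$ for $\rho$ of size at most $C2^{q\ell}$.

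Stop at a level $L$ where $2^{-L}$ is less than every nonzero $\|w_i\|_2^2/m$. For $\ell\ge1$, give each $a\in\mathcal P_\ell$ a parent $a^-\in\mathcal P_{\ell-1}$ with $\rho(a,a^-)\le2^{1-\ell}$.

**Columns.** Let $\chi(z)=(\mathbf 1[w_i\cdot z>0])_i$. Put $\Delta_0(a)=\chi(a)$, and $\Delta_\ell(a)=\chi(a)-\chi(a^-)$ for $\ell\ge1$. The columns at level $\ell$ are
$$\Delta_\ell(a)\circ W_Se_f\quad(f\in S),\qquad 2^\ell\,\Delta_\ell(a)\circ W_Sa,\qquad\text{for }a\in\mathcal P_\ell.$$
At level 0 they have norm at most 1. For $\ell\ge1$, those of the first kind have squared norm at most $\rho(a,a^-)\le2^{1-\ell}$. If $\Delta_\ell(a)_i\ne0$, then
$$|w_i\cdot a|\le|w_i\cdot(a-a^-)|\le\pi2^{1-\ell}\|w_i\|_2.$$
So those of the second kind also have squared norm at most $C2^{-\ell}$.

**The inclusions.** Given a unit vector $u$, take $u_L\in\mathcal P_L$ with $\rho(u,u_L)\le2^{-L}$, and let $u_\ell$ be its ancestors. Then $\rho(u,u_\ell)\le2^{1-\ell}$. By the choice of $L$,
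$$\chi(u)=\chi(u_L)=\sum_\ell\Delta_\ell(u_\ell).$$
Hence $\chi(z)\circ W_Sy\in\|y\|_1\sum_\ell K_\ell$ for all $z,y$. The first inclusion follows by convexity from
$$\Phi_S(z)-\Phi_S(z')=\int_0^1\chi\big(z'+t(z-z')\big)\circ W_S(z-z')\,dt.$$
For the second, write
$$\Phi_S(u)=\sum_\ell\Big(\Delta_\ell(u_\ell)\circ W_Su_\ell+\Delta_\ell(u_\ell)\circ W_S(u-u_\ell)\Big).$$
Since $\|u-u_\ell\|_1\le C2^{-\ell}$, the $\ell$-th term lies in $C2^{-\ell}K_\ell$. Positive homogeneity extends this to all $z$. ∎

## D The trade-off between pruning and differential privacy

### D.1 Main results

**Theorem D.1** (Upper bound). *Let $3\le k\le r$, and let each row of $W$ have at most $k$ nonzero entries. Then*
$$\mathrm{err}(W)\le C\,\frac{\|W\|_F}{\sqrt m}\,\mathcal E_k,$$
*even when $\delta=0$. For $k=2$ the bound holds with an extra factor $\log^{5/2}(2+n)$. The constant $C$ depends only on $F$.*

**Theorem D.2** (Lower bound). *For every $F$ and $\alpha\in(0,1]$ there are $c,d_0>0$ with the following property. Fix $d\ge d_0$ and any $m,P,\epsilon,\delta$ as in Section 2. Let $A\in\mathbb R^{m\times F}$ have independent $\mathcal N(0,1)$ entries. With probability at least $0.99$, for every $k\ge2$ and every pruning $\widetilde A$ in which at least $\alpha m$ rows are mixed and have at least $k$ nonzero entries,*
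$$\mathrm{err}(\widetilde A)\ge c\,\mathcal E_k.$$

### D.2 Proof of Theorem D.1

By scaling, assume $\|W\|_F^2=m$. Cauchy–Schwarz gives $\|G(x)\|_2^2\le rP$, so the zero function suffices when $n\le1$.

Assume $n>1$. Let $H=2^{\ell_*}$ be the largest power of two not exceeding $\min\{m^{1/q},n^{1/k}\}$. Then $H^{(k-2)/2}/n\le\mathcal E_k$. Put
$$\mathsf B=\Lambda RH^{k-2}/\epsilon^2,$$
where $\Lambda=1$ if $k\ge3$ and $\Lambda=(1+\ell_*)^5$ if $k=2$. By (1) and Markov's inequality, it suffices to release $G(x)$ with expected squared Euclidean error $O(\mathsf B)$.

**Part 1: the noise.** Take the matrices of Lemma C.1. For level $\ell$, write $j=\ell-\ell_*$ and
$$\epsilon_\ell=\frac{\epsilon}{4(1+|j|)^2}.$$
Draw independent vectors $Z_\ell$ as follows.

- If $j\le0$, let $Z_\ell=M_\ell\xi_\ell$, where $\xi_\ell$ has independent standard Laplace entries.
- If $j\ge1$, let $Z_\ell$ be the noise of Lemma A.5 for $M_\ell$, with $\tau=C2^{-\ell/2}$ and $s=2qj$. Write $M_\ell\xi_\ell$ for its non-Gaussian part.

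Set $Y=G(x)+\sum_\ell Z_\ell/\epsilon_\ell$.

**Part 2: privacy.** For neighbors, (2) gives $G(x)-G(x')=\sum_\ell M_\ell y_\ell$ with $\|y_\ell\|_1\le1$. So changing the input amounts to shifting each $Z_\ell$ by $\epsilon_\ell M_\ell y_\ell$. Each shift changes probabilities by a factor of at most $e^{1.5\epsilon_\ell}$. The levels are independent and $1.5\sum_\ell\epsilon_\ell<\epsilon$. Hence $Y$, and any function of $Y$, is $(\epsilon,0)$-differentially private.

**Part 3: the size of the noise.** Collect the Gaussian terms and write $Y=G(x)+U+\sigma\Gamma$, with $\Gamma$ standard Gaussian in $\mathbb R^{mR}$. For $j\ge1$, the entries of $\xi_\ell$ have variance at most $C2^{-qj}$. Therefore
$$\mathbb E\|M_\ell\xi_\ell\|_2^2\le CRH^{k-2}\cdot\begin{cases}2^{-(k-2)|j|},&j\le0,\\2^{-j},&j\ge1.\end{cases}$$
Multiplying by $\epsilon_\ell^{-2}$ and summing gives $\mathbb E\|U\|_2^2\le C\mathsf B$. Also,
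$$\sigma^2\le C\sum_{j\ge1}\epsilon_\ell^{-2}\,j\,2^{-\ell}\le\frac C{\epsilon^2H}.$$
Put $D=RH^q$, so that $\sigma^2D\le C\mathsf B$. If $m^{1/q}\le n^{1/k}$, then $mR\le CD$, and $Y$ itself is accurate enough.

**Part 4: denoising a wide layer.** In the remaining case, $n\le(2H)^k$. Let $V$ be the span of all columns at levels $\ell\le\ell_*$, so $\dim V\le CD$. Let $\Pi$ be the projection onto $V^\perp$.

For a level with $j\ge1$, put $t=2^{-j}D$. This is either a positive integer or less than 1. In the first case, let $\mathcal N_j$ consist of all averages of $t$ vectors, each of which is zero or a signed column of $M_\ell$. In the second case, let $\mathcal N_j=\{0\}$.

In both cases, using Lemma A.2 in the first, every point of $K_\ell$ is within $C2^{-\ell/2}t^{-1/2}=C(HD)^{-1/2}$ of $\mathcal N_j$. Since $M_\ell$ has at most $C2^{kj}t$ columns, counting multisets gives $\log|\mathcal N_j|\le Cj2^{-j}D$.

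Let
$$\mathcal N=\Pi\sum_{j\ge1}\sqrt d\,2^{-\ell}\mathcal N_j.$$
Then $\log|\mathcal N|\le CD$. Since $\|x\|_1\le\sqrt d$, the second inclusion in (2) gives $y^*\in\mathcal N$ with
$$\|\Pi G(x)-y^*\|_2^2\le\frac{Cd}{H^3D}=\frac{CRn^2}{\epsilon^2H^{k+2}}\le C\mathsf B.$$

Let $\hat y$ be a point of $\mathcal N$ nearest to $\Pi Y$, and output $(I-\Pi)Y+\hat y$. The expected squared error in $V$ is at most $\mathbb E\|U\|_2^2+\sigma^2\dim V\le C\mathsf B$.

In $V^\perp$, the choice of $\hat y$ implies $\|\hat y-y^*\|_2^2\le2\langle\Pi Y-y^*,\hat y-y^*\rangle$. Hence
$$\|\hat y-y^*\|_2\le2\|\Pi G(x)-y^*\|_2+2\|U\|_2+2\sigma\max_{y\in\mathcal N\setminus\{y^*\}}\frac{|\langle\Gamma,y-y^*\rangle|}{\|y-y^*\|_2}.$$
By Lemma A.3, the right side has second moment at most $C(\mathsf B+\sigma^2D)\le C\mathsf B$. ∎

### D.3 Proof of Theorem D.2

**Part 1: reductions.** We may assume that $P$ is at least a constant $P_0\le d_0$, which we take to be a power of four. Indeed, averaging smaller windows into windows of size $P_0$ preserves privacy and does not increase the root-mean-square error. It changes $\mathcal E_k$ by at most a factor $P_0$.

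Put $\beta=\alpha2^{-r}$ and $\zeta=2^{-r}/100$. For each $S\subseteq F$ with $|S|\ge2$, apply Lemma B.2 to the rows of $A$ restricted to $S$, with
$$H=\max\big\{1,\ \min\{m^{1/(|S|-1)},\,n^{1/|S|}\}\big\}.$$
With probability at least $0.99$, its conclusion holds for all $S$. The rest of the proof is deterministic.

Given $\widetilde A$, some $S$ with $|S|\ge k$ is the exact support of a set $I$ of at least $\beta m$ mixed rows. Since $\mathcal E_k$ is nondecreasing in $k$, we may assume $k=|S|$. Take $H,\eta,J,v_j$ and $B_I$ for this $S$.

**Part 2: the images.** Choose $\Theta(P)$ *sites* $p$ in each window, so that the sets $p+(F-F)$ are pairwise disjoint and lie inside their windows. Since $n\le\sqrt P$, we have $J\le C\max\{1,n\}\le C\sqrt P$. So for $P_0$ large, we can give each pair $(Q,j)$ its own $T$ groups of $2^q$ sites in $Q$, with $T\ge cP/J$, and leave one site spare. Set
$$\lambda=\min\Big\{\frac1{2^k\sqrt d},\ \frac1{2^{k+2}\,\epsilon T\eta}\Big\}.$$

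For $b\in\{\pm1\}^{R\times J}$, define an image $x_b$ as follows. Index the sites of each group of $(Q,j)$ by $(s_2,\dots,s_k)\in\{0,1\}^q$. Choose $s_1\in\{0,1\}$ so that $(-1)^{|s|}=b_{Q,j}$. At that site $p$, write the vector $\lambda(v_j+\eta s)$ on the pixels $p+S$.

In either parity class, each coordinate of $s$ equals 1 half of the time. So the squared norm of a group does not depend on its parity. The total squared norm is at most $4kd\lambda^2\le1$. Give one pixel at the spare site the nonnegative value that makes the norm 1, and set all other pixels to zero. This value does not depend on $b$, and $x_b\in\mathcal X$.

**Part 3: each bit is hidden.** For neighboring inputs, add the privacy inequality for an event to the reverse inequality for its complement. This bounds the total variation distance of the outputs by
$$\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta\le0.7\epsilon.$$

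Switching the parity of one group keeps the image in $\mathcal X$ and moves it by $u=2^q\lambda\eta\le1/2$ in $\ell_1$. To flip a bit, switch its $T$ groups, up to $\lfloor1/u\rfloor$ at a time. The number of steps is at most
$$\lceil2Tu\rceil\le\lceil1/(4\epsilon)\rceil\le1/\epsilon.$$
So flipping one bit changes the output of any private $h$ by at most $0.7$ in total variation.

**Part 4: the output is affine in the bits.** Let $i\in I$. At any position, filter $i$ sees pixels from at most one site, and that site lies in the same window as the position.

At the site itself, the response is $\lambda\phi(w_i\cdot(v_j+\eta s))$. At any fixed nonzero offset, the filter misses a pixel of $p+S$, because a nonzero translate of $S$ differs from $S$. The response then ignores one coordinate of $s$, so its sums over the two parity classes are equal. Therefore
$$G(x_b)_{i,Q}=G^0_{i,Q}+\frac{T\lambda}{2\sqrt m}\sum_jb_{Q,j}\,\psi(w_i,v_j),$$
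where $G^0$ does not depend on $b$. The linear part is block diagonal, with $R$ copies of $\frac{T\lambda}2B_I$.

**Part 5: conclusion.** Rescale the output of $h$ to the units of $G$, restrict it to the filters in $I$, and subtract $G^0$. Lemmas A.6 and B.2 give
$$\mathrm{err}(\widetilde A)\ge\frac1{\sqrt P}\cdot\frac{cT\lambda RJ\eta^{3/2}}{\sqrt{RJ}}=c\,T\lambda\,\frac{\sqrt d}P\sqrt{J\eta^3}.$$
We have $T\lambda\ge c\min\{P/(J\sqrt d),\,1/(\epsilon\eta)\}$, $J=\Theta(H^q)$ and $\eta=\Theta(1/H)$. Hence
$$\mathrm{err}(\widetilde A)\ge c\min\Big\{H^{-(k+2)/2},\ \frac{H^{(k-2)/2}}n\Big\}.$$
If $n\le1$, then $H=1$ and the minimum is $1=\mathcal E_k$. If $n>1$, then $H^k\le n$, so the minimum is $H^{(k-2)/2}/n=\mathcal E_k$. ∎
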